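# Deadline Probabilities of Hierarchical Plans with Short Integer Durations: Almost Tight Deterministic Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a hierarchical plan with $N$ nodes whose primitive tasks have independent random durations. Cohen, Shimony and Weiss approximate its makespan distribution deterministically, with one-sided additive error $\varepsilon$, in time $\tilde O(N^5/\varepsilon^2)$ and memory $O(N^3/\varepsilon^2)$. We obtain the same guarantee, still deterministically and for trees of any depth, in time $(N^{3/2}/\varepsilon)^{1+o(1)}$ and memory $O(N)+(\sqrt N/\varepsilon)^{1+o(1)}$. We assume that the durations are nonnegative integers of $(N/\varepsilon)^{o(1)}$ bits, given by sorted cumulative tables or quantile functions. The bounds do not depend on the support sizes. The worst-case time is optimal up to the $o(1)$: every deterministic algorithm needs $\Omega(N^{3/2}/\varepsilon)$ probes on some sequential plan with supports of size $O(\sqrt N/\varepsilon)$. A second deterministic algorithm handles one given deadline in polynomial time with $O((b+\log(N/\varepsilon))\log^2N)$ bits of working memory, where $b$ bounds the bit length of the total duration.

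## 1. Introduction

A hierarchical plan combines primitive tasks in sequence and in parallel. When the durations are random, a basic question is how likely the plan is to finish by a deadline. Exact computation is hard even for a single sequence of tasks. Sampling gives an estimate, but the estimate can be wrong, which is a drawback when it has to back a service guarantee.

Cohen, Shimony and Weiss [1] gave a deterministic approximation scheme. It computes distributions from the leaves to the root and trims their supports along the way. For $N$ nodes and error $\varepsilon$ they prove a time bound of $O((N^5/\varepsilon^2)\log(N^3/\varepsilon^2))$ and a memory bound of $O(N^3/\varepsilon^2)$. Two costs are built into this approach. The trimming errors are added up, which calls for supports of size at least $N/\varepsilon$. Moreover, a convolution takes time quadratic in the support size.

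Our first contribution reduces both costs, for integer durations of $(N/\varepsilon)^{o(1)}$ bits whose quantiles can be looked up. We trim so that the errors add essentially in squares, although they are deterministic and all have the same sign. Supports of size about $\sqrt N/\varepsilon$ then suffice. We also combine two distributions in time almost linear in their size. The result is a deterministic algorithm with running time $(N^{3/2}/\varepsilon)^{1+o(1)}$ (Theorems 1 and 2). Deep trees are the main difficulty, because rebalancing them forces us to trim joint distributions of two dependent quantities.

Our second contribution is a separate, slower algorithm that evaluates one deadline in polynomial time and very little memory (Theorem 3). The memory is polylogarithmic when the bit length is.

Our third contribution is an unconditional lower bound of $\Omega(N^{3/2}/\varepsilon)$ for deterministic algorithms (Theorem 4). It uses supports of size about $\sqrt N/\varepsilon$. Thus the exponents of Theorem 2 are optimal among bounds that hold for all support sizes. For fixed $\varepsilon$, it also shows that no deterministic algorithm can match the $O(N/\varepsilon^2)$ probes of sampling.

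Section 10 describes earlier work and the origins of the tools we use.

## 2. Problem statement

A task tree $\tau$ has $N\ge2$ nodes. Each leaf $v$ is a primitive task with duration $X_v$, and these durations are independent. A sequence node takes the sum of the durations of its children, and a parallel node takes their maximum. The duration $X_\tau$ of the root is the makespan. We write $F_X$ for the cumulative distribution function (CDF) of $X$, and $Q_X(u)=\min\{x:F_X(x)\ge u\}$ for its quantile function.

**Definition 1.** Given $\tau$, a deadline $T$ and $0<\varepsilon<1$, the *approximate deadline problem* is to compute $F_{X_\tau}(T)$ within $\varepsilon$. As in [1], $X'$ is a *Kolmogorov $\varepsilon$ upper bound* of $X$ if $F_X\le F_{X'}\le F_X+\varepsilon$ everywhere.

Such a bound for $X_\tau$ solves the problem for all deadlines at once.

Throughout, durations are nonnegative integers, and the largest durations of all leaves sum to less than $2^b$ for a given $b\ge1$. Logarithms are in base 2. Put $L=b+\lceil\log(N/\varepsilon)\rceil$, and let $\Gamma$ denote any factor of the form

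$$\Gamma=L^{O(1)}\,2^{O(\sqrt{\log(N/\varepsilon)\log L})}.$$

If $b\le(N/\varepsilon)^{o(1)}$, then $\Gamma=(N/\varepsilon)^{o(1)}$.

We use a RAM with $O(L)$-bit words and read-only input. A *probe* evaluates the CDF or the quantile function of one leaf, or reads one row of its sorted table of values and cumulative probabilities. Our algorithms only probe quantiles, at rationals of $O(L)$ bits. We charge $L^{O(1)}$ time and $O(L)$ bits of workspace per probe, which covers a binary search in a table with $O(L)$-bit entries. If the input consists of unsorted mass functions with at most $M$ values each, building the tables takes an additional $O(NM\log(2M))$ arithmetic operations.

Every *law* below is a finitely supported probability distribution. We use Harris's inequality [2]: *if two events are both increasing, or both decreasing, in a finite family of independent real random variables, then the probability of their intersection is at least the product of their probabilities.*

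## 3. Sequence and parallel nodes as pairs

A pair $(x,y)$ of nonnegative integers represents the map $u\mapsto\max(u+x,y)$ on $u\ge0$. Running a task of duration $x$ in sequence is the pair $(x,0)$. Running a task of duration $y$ in parallel is the pair $(0,y)$. Applying one map after another gives the associative operation

$$(x_1,y_1)\diamond(x_2,y_2)=\bigl(x_1+x_2,\ \max(y_1+x_2,\,y_2)\bigr).$$

We also use the unary operations $\operatorname{Ser}(x,y)=(\max(x,y),0)$ and $\operatorname{Par}(x,y)=(0,\max(x,y))$.

**Example 1.** Running tasks 1 and 2 in parallel, and then task 3, gives
$$(X_1,0)\diamond(0,X_2)\diamond(X_3,0)=(X_1+X_3,\ X_2+X_3).$$
The makespan is the larger coordinate. The two coordinates are dependent.

Let $D=(\lceil\log N\rceil+1)^2$.

**Lemma 1.** *In $O(N)$ time one can build an expression over $\diamond$, $\operatorname{Ser}$ and $\operatorname{Par}$ with value $(X_\tau,0)$. Its leaves are the pairs $(X_v,0)$, each used once. Every root-to-leaf path has at most $D$ binary and at most $D$ unary operations.*

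*Proof.* Make $\tau$ binary by splitting nodes with many children and bypassing nodes with one child. At each internal node, call a child with the most leaves *heavy* and the other *light*. Following heavy children partitions the tree into paths, each ending at a leaf.

List the nodes of a path from the bottom up. Give its leaf $v$ the pair $(X_v,0)$. Give each other node $\operatorname{Ser}$ or $\operatorname{Par}$, according to its type, of the expression for the path that starts at its light child. Combine this list by a balanced tree of $\diamond$ operations. By induction, the larger coordinate of the result is the duration of the top node of the path. Apply $\operatorname{Ser}$ at the root.

A light child has at most half the leaves of its parent. So a root-to-leaf path meets at most $\log N+1$ of the balanced trees, and each has depth at most $\lceil\log N\rceil$. ∎

An *orthant* is a set $R(s,t)=\{(x,y):0\le x\le s,\ 0\le y\le t\}$ with $s,t\in\mathbb Z\cup\{\infty\}$. It may be empty. The pair $(x_1,y_1)\diamond(x_2,y_2)$ lies in $R(s,t)$ exactly when

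$$x_1+x_2\le s,\qquad y_1+x_2\le t,\qquad y_2\le t. \tag{1}$$

All three operations are nondecreasing, and they share the following property.

**(O)** With any other argument fixed, the preimage of an orthant is an orthant.

For laws on pairs, $\alpha_1\diamond\alpha_2$ is the law obtained by composing independent samples. We write $\alpha\preceq\alpha'$ if $\alpha(R)\le\alpha'(R)$ for every orthant $R$.

## 4. Hellinger upper bounds

The Hellinger distance is $H(\alpha,\alpha')=\bigl(\sum_z(\sqrt{\alpha(z)}-\sqrt{\alpha'(z)})^2\bigr)^{1/2}$. We use four standard facts.

- **(H1)** $H$ is a metric. It does not increase when the same map, possibly randomized, is applied to both laws.
- **(H2)** $H^2(\alpha_1\otimes\alpha_2,\alpha_1'\otimes\alpha_2')\le H^2(\alpha_1,\alpha_1')+H^2(\alpha_2,\alpha_2')$.
- **(H3)** $d_{TV}\le H\le\sqrt{2d_{TV}}$, where $d_{TV}$ is the total variation distance.
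- **(H4)** If $\alpha'$ has density $1+f$ with respect to $\alpha$, then $H(\alpha,\alpha')\le\|f\|_{L^2(\alpha)}$.

A trimmed law is usually far from the true law in this metric. We only ask that it lie between the true law and a nearby one.

**Definition 2.** A law $\lambda$ is a *Hellinger $\Delta$ upper bound* of $\mu$, written $\lambda\unrhd_\Delta\mu$, if some law $\nu$ satisfies $\mu\preceq\lambda\preceq\nu$ and $H(\mu,\nu)\le\Delta$.

The witness $\nu$ appears only in the analysis.

**Lemma 2.** *Let $\lambda\unrhd_\Delta\mu$, and let $\lambda_i\unrhd_{\Delta_i}\mu_i$ for $i=1,2$.*

1. *Every orthant satisfies $0\le\lambda(R)-\mu(R)\le\min\{\Delta,\,2\Delta\sqrt{1-\mu(R)}\}$.*
2. *Applying $\operatorname{Ser}$ or $\operatorname{Par}$ to both $\lambda$ and $\mu$ preserves the relation $\unrhd_\Delta$.*
3. *$\lambda_1\diamond\lambda_2\unrhd_{\sqrt{\Delta_1^2+\Delta_2^2}}\mu_1\diamond\mu_2$.*

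*Proof.* We have $0\le\lambda(R)-\mu(R)\le\nu(R)-\mu(R)\le\Delta$ by (H3). Applying (H1) to the indicator of $R$ gives $\sqrt{1-\mu(R)}-\sqrt{1-\nu(R)}\le\Delta$. Multiplying by the sum of these two roots proves the rest of part 1.

By (O), each operation preserves $\preceq$ in each argument. Parts 2 and 3 follow by applying the operation to the witnesses and using (H1) and (H2). ∎

The next operator turns a two-sided error into a one-sided one. Suppose that all support points of $\alpha$ are coordinatewise at least $o$, and let $0\le\xi\le1$. The operator $\operatorname{Lift}(\alpha,o,\xi)$ moves to $o$ the mass $\xi$ with the largest first coordinates. It then moves to $o$ the mass $\xi$ with the largest second coordinates. Atoms are split when necessary.

**Lemma 3.** *The law $\alpha'=\operatorname{Lift}(\alpha,o,\xi)$ satisfies $d_{TV}(\alpha,\alpha')\le2\xi$. For every orthant $R\ni o$ it satisfies $\alpha'(R)\ge\min\{1,\alpha(R)+\xi\}$.*

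*Proof.* At most $2\xi$ mass moves, and none leaves $R=R(s,t)$. The first move either brings mass $\xi$ into $R$ or leaves no mass with $x>s$. The second either brings mass $\xi$ into $R$ or leaves no mass with $y>t$. If neither brings in mass $\xi$, all the mass ends in $R$. ∎

From now on $k=2^\ell\ge2$ is a resolution parameter, to be fixed in Section 6.

**Lemma 4.** *For a leaf with true law $\mu$, at most $2k$ quantile probes yield a law $\lambda\unrhd_{2\ell/k}\mu$ with at most $2k$ support points.*

*Proof.* The second coordinate is zero, so we ignore it. Put $g_j=\min(j,2k-j)/k^2$ for $0\le j\le2k$, and $u_j=g_0+\dots+g_j$. Then $u_{2k-1}=1$. Let $x_0=0$, and let $x_j=Q(u_j)$ for $j\ge1$. The law $\lambda$ gives mass $g_{j+1}$ to $x_j$, for $0\le j\le2k-2$.

Let $\zeta_0$ be the point mass at 0. For $1\le j<2k$, let $\zeta_j$ be the law of $Q(U)$ with $U$ uniform on $(u_{j-1},u_j]$. Then $\mu=\sum_{j<2k}g_j\zeta_j$. Take $\nu=\sum_{j<2k}g_{j+1}\zeta_j$. Since $x_j$ lies weakly between the supports of $\zeta_j$ and $\zeta_{j+1}$, we have $\mu\preceq\lambda\preceq\nu$. By (H1),

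$$H^2(\mu,\nu)\le\frac2{k^2}\sum_{i=1}^k(\sqrt i-\sqrt{i-1})^2\le\frac2{k^2}\sum_{i=1}^k\frac1i\le\frac{4\ell^2}{k^2}.\qquad∎$$

## 5. Composition nodes

We now approximate $\alpha_1\diamond\alpha_2$ without listing all pairs of support points. We first answer queries about this law, then build a small law from the answers, and finally control the error in the sense of Definition 2. Laws are stored as lists of points with $O(L)$-bit integer weights. In Lemmas 5 and 6, $n$ is any integer with $2\le n\le(NL/\varepsilon)^{O(1)}$.

**Lemma 5.** *Let $U,V$ be independent $O(L)$-bit integer variables with at most $n$ values each. For $n$ given $O(L)$-bit integers $z$, the probabilities $P(U+V=z)$ can all be computed within $1/n$, deterministically, in time $n\Gamma$.*

*Proof.* For a modulus $h$, put
$$E_h(z)=P(U+V\equiv z \bmod h),\qquad e_h(z)=E_h(z)-P(U+V=z)\in[0,1].$$
One exact cyclic convolution, done by fast integer multiplication, gives all the $E_h(z)$ in time $(n+h)L^{O(1)}$.

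Choose an integer $L'=O(L)$ such that always $|U+V-z|<2^{L'}$. Put $g=2^{\lceil\sqrt{\log n\log L}\rceil}$ and $r=\lceil\log_g n\rceil$. Let $\mathcal P$ be the first $2gL'$ primes. Each is at most $gL^{O(1)}$. A nonzero value of $U+V-z$ has at most $L'$ prime divisors, so

$$\sum_{p\in\mathcal P}e_{hp}(z)\le L'e_h(z).$$

Hence at least half of the primes satisfy $e_{hp}(z)\le e_h(z)/g$. In particular this holds for the $gL'$ primes with the smallest values of $E_{hp}(z)$. Call these *favourable* for $z$. The algorithm can identify them.

Start with $h=1$ and with all unanswered queries active. Some prime $p$ is favourable for at least half of the active queries. Keep only those queries active, and replace $h$ by $hp$. After $r$ rounds every active query has $e_h(z)\le g^{-r}\le1/n$, and we answer it with $E_h(z)$. This answers at least a $2^{-r}$ fraction of the queries, so $O(2^r\log n)$ repetitions answer all of them.

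Every modulus is at most $(gL^{O(1)})^r\le ngL^{O(r)}$. Since $r\le1+\sqrt{\log n/\log L}$, the factors $g$, $2^r$ and $L^{O(r)}$ are all of the form $\Gamma$. ∎

**Lemma 6.** *Let $\alpha_1,\alpha_2$ have at most $n$ support points each, and suppose that $\alpha_1\diamond\alpha_2$ is supported in $[0,2^b)^2$. For $n$ given orthants $R$, the values $(\alpha_1\diamond\alpha_2)(R)$ can all be computed within $1/n$, deterministically, in time $n\Gamma$.*

*Proof.* We may assume that the thresholds lie in $[0,2^b)$. For integers $x,y,z$ in this range, let $z'=z+2$ and
$$d_j=\lfloor z'/2^j\rfloor-\lfloor x/2^j\rfloor-\lfloor y/2^j\rfloor .$$
Writing $x[j]$ for bit $j$ of $x$, we have $d_j=2d_{j+1}+z'[j]-x[j]-y[j]$. So $d_{j+1}\ge2$ implies $d_j\ge2$, and $d_{j+1}\le0$ implies $d_j\le1$. Also $d_{b+2}=0$.

The inequality $x+y\le z$ means $d_0\ge2$. It therefore holds exactly when some $j\in\{0,\dots,b+1\}$ has $d_{j+1}=1$ and $x[j]+y[j]\le z'[j]$, and this $j$ is unique. With $\varphi_j(x)=4\lfloor x/2^{j+1}\rfloor+x[j]$, the condition on $j$ reads

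$$\varphi_j(x)+\varphi_j(y)=4\bigl(\lfloor z'/2^{j+1}\rfloor-1\bigr)+c\quad\text{for some }c\in\{0,\dots,z'[j]\}.$$

Apply this to the three inequalities in (1), reading the last as $0+y_2\le t$. The event becomes a disjoint union of at most $8(b+2)^3$ systems of three equations. Discard systems with a negative right side. Pack each remaining system into one equation, using base $2^{b+4}$.

For a fixed triple of indices $j$, the packed equation has the form $U+V=z''$. Here $U$ depends only on the first pair, $V$ only on the second, and only $z''$ depends on the query. For each triple, apply Lemma 5 with $8(b+2)^3n$ in place of $n$, and add the answers. ∎

Put $\delta=18b^3/k$ and $m=(4\ell)^4$. For the rest of this section assume that $17m\delta\le1$.

**Lemma 7.** *Let $\gamma$ be a law supported in a known rectangle $\{z:o\le z\le o'\}\subseteq[0,2^b)^2$. Suppose its orthant probabilities can be queried within $1/(2k)$. With $2b$ batches of $O(k)$ queries and $kL^{O(1)}$ further time, one can compute a law $\gamma'$ on at most $k+1$ points of the rectangle such that*
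$$\gamma(R)\le\gamma'(R)\le\gamma(R)+\delta$$
*for all orthants. Moreover, $\gamma'(R)=\gamma(R)$ unless $o\in R$ and $o'\notin R$.*

*Proof.* Let $(A,B)$ have law $\gamma$. For a dyadic interval $I\subseteq[0,2^b)$, put $c_I(t)=k\,\gamma(A\in I,\ B\le t)$.

Suppose first that we have a multiset $S$ of $k$ integers in $[0,2^b)$ whose counting function is within $e_0$ of $k\gamma(B\le t)$ for all $t$. We pass its elements down the binary tree of dyadic intervals. Let $S_I$ be the part that reaches $I$, and let $n_I(t)$ count its elements that are at most $t$. At depth $d$ we maintain

$$|n_I(t)-c_I(t)|\le e_0+3d\qquad\text{for all }t. \tag{2}$$

If $S_I$ is empty, (2) is inherited by all descendants of $I$, and we do not visit them. Otherwise let $I_0,I_1$ be the halves of $I$, and let $e=e_0+3d$.

*A good split exists.* The functions $c_{I_0}$ and $c_{I_1}$ are nondecreasing, vanish at $-1$, and sum to $c_I$. By linear interpolation, there is a function $\Lambda$ on $[0,\infty)$ with $\Lambda(0)=0$ and $c_{I_0}=\Lambda\circ c_I$, such that both $\Lambda(u)$ and $u-\Lambda(u)$ are nondecreasing. Both are then 1-Lipschitz. Send the $i$th smallest element of $S_I$ to $I_0$ exactly when $\lfloor\Lambda(i)\rfloor>\lfloor\Lambda(i-1)\rfloor$. This gives $n_{I_0}=\lfloor\Lambda\circ n_I\rfloor$, so both halves have error at most $e+1$.

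*Finding a split.* Use as test points the value $2^b-1$ and all $y-1,y$ with $y\in S_I$. Differences of two queries estimate $c_{I_0}$ and $c_{I_1}$ within 1 at each test point. We look for a split whose two counts are within $e+2$ of these estimates, and we have just seen that one exists.

Scan the test points in increasing order. The feasible values of $n_{I_0}(t)$ form an integer interval. To update it, add the range from 0 to the number of newly passed elements, and intersect with the two constraints. Tracing back yields a split.

Its true error is at most $e+3$ at the test points. The same holds for all $t$, because the $c$'s are monotone and nonnegative and the counts change only at elements of $S_I$. This proves (2), with one batch of $O(k)$ queries per depth.

At depth $b$, output the points $(x,y)$ with $y\in S_{\{x\}}$. A prefix of $[0,2^b)$ is a disjoint union of at most $b$ dyadic intervals. So the uniform law on these $k$ points has orthant error at most $b(e_0+3b)/k$.

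To obtain $S$, run this procedure on the law of $(B,0)$, starting from $k$ zeros with error 0. The first coordinates of its output form a multiset with $e_0=3b^2$. The second run then has error at most $6b^3/k=\delta/3$.

Now clamp each coordinate into the rectangle. Clamping fixes $\gamma$ and pulls orthants back to orthants, so the error does not grow. Finally apply $\operatorname{Lift}(\cdot,o,\delta/3)$. Lemma 3 gives the two inequalities when $o\in R$. Both laws give $R$ probability 0 if $o\notin R$, and probability 1 if $o'\in R$. ∎

A uniform error $\delta$ is too large in the tails, so we apply Lemma 7 to pieces of the distribution. For an integer variable $Y$, mark its quantiles at the levels $2^{-i}$ and $1-2^{-i}$, for $1\le i\le\ell$. Its *strata* are the marked values and the open intervals between and outside them. There are fewer than $4\ell$ strata. Every stratum $I$ and every $x\in I$ satisfy

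$$P(Y\in I)\le\min\{P(Y\le x),\,P(Y\ge x)\}+\delta. \tag{3}$$

This is clear for a marked value. The two outer intervals have mass at most $1/k\le\delta$. An interval between the quantiles at consecutive levels $u<u'$ has mass at most $u'-u\le\min(u,1-u')$, while $P(Y\le x)\ge u$ and $P(Y\ge x)\ge1-u'$.

A *cell* of a law on pairs is a product of strata of its two marginals. A *box* of $\lambda_1\otimes\lambda_2$ is a product of a cell of $\lambda_1$ and a cell of $\lambda_2$ that has positive mass. There are at most $m$ boxes. For a box $C$, let $q_C$ be its mass. Let $z_C^-,z_C^+\in\mathbb Z^4$ be the coordinatewise minimum and maximum of its support points. Write $\kappa(z_1,z_2)=z_1\diamond z_2$.

> **Algorithm 1: Merge$(\lambda_1,\lambda_2)$**
>
> 1. For each box $C$, let $\gamma_C$ be the composition of $\lambda_1$ and $\lambda_2$, each conditioned on its cell.
> 2. Compute $\gamma_C'$ by Lemma 7, with $o=\kappa(z_C^-)$ and $o'=\kappa(z_C^+)$. Answer the queries by Lemma 6, without constructing $\gamma_C$.
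> 3. Form $\sum_Cq_C\gamma'_C$.
> 4. Round its masses down to multiples of $2^{-f}$, where $f$ is least with $m(k+1)2^{-f}\le\delta^2$. Put the remaining mass at $(0,0)$ and return the result.

The next lemma is the core of the analysis.

**Lemma 8.** *Let $\mu_1,\mu_2$ be the true laws of the two arguments of a $\diamond$ operation in the expression of Lemma 1. Suppose $\lambda_i\unrhd_{\Delta_i}\mu_i$, and put $\Delta=\sqrt{\Delta_1^2+\Delta_2^2}$. If the rectangles in step 2 lie in $[0,2^b)^2$, then*
$$\operatorname{Merge}(\lambda_1,\lambda_2)\unrhd_{\Delta'}\mu_1\diamond\mu_2,\qquad\Delta'=(1+1/D)\Delta+40mD\delta .$$

*Proof.* Let $\lambda$ be the output, $\lambda_0=\lambda_1\diamond\lambda_2$, $\mu=\mu_1\diamond\mu_2$ and $\pi=\mu_1\otimes\mu_2$. Lemma 2 gives a law $\nu_0$ with $\mu\preceq\lambda_0\preceq\nu_0$ and $H(\mu,\nu_0)\le\Delta$. The four coordinates of a sample of $\pi$ are nondecreasing functions of the independent task durations, so Harris's inequality applies to $\pi$.

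Fix an orthant $R$. Put $E=\kappa^{-1}(R)$, which is a decreasing set, and $p=\mu(R)=\pi(E)$. Call a box *cut* if $z_C^-\in E$ and $z_C^+\notin E$. Lemma 7 and step 4 give

$$\lambda_0(R)\le\lambda(R)\le\lambda_0(R)+\delta\sum_{C\text{ cut}}q_C+\delta^2. \tag{4}$$

In particular $\mu\preceq\lambda$. It remains to build one witness that works for all $R$.

*Two bounds on the mass of a box.* If $q_i,\theta_i\in[0,1]$ and $q_i\le\theta_i+\eta$ with $\eta\ge0$, then $q_1q_2\le\theta_1\theta_2+2\eta$. We use this twice.

Let $K_C=\{z:z\le z_C^-\}$ and $r_C=\pi(K_C)$. Let $(x,y)$ be the part of $z_C^-$ that belongs to $\lambda_i$. By (3) and Lemma 2, the cell of $\lambda_i$ has mass at most
$$\min\{\mu_i(R(x,\infty)),\ \mu_i(R(\infty,y))\}+\Delta+\delta .$$
The minimum is at most the geometric mean, which is at most $\sqrt{\mu_i(R(x,y))}$ by Harris's inequality. Hence every box satisfies

$$q_C\le\sqrt{r_C}+2(\Delta+\delta). \tag{5}$$

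If $C$ is cut, then $z_C^+$ violates one of the inequalities in (1). That inequality involves at most one coordinate of each pair. Under $\lambda_i$, let $\theta_i$ be the probability that the involved coordinate is at least its value in $z_C^+$. Put $\theta_i=1$ if no coordinate of pair $i$ is involved. Then $\theta_1\theta_2\le1-\lambda_0(R)\le1-p$. By (3), the cell of $\lambda_i$ has mass at most $\theta_i+\delta$. So every cut box satisfies

$$q_C\le1-p+2\delta. \tag{6}$$

*A perturbation that pays for the cut boxes.* Let $z_*$ be a vector of coordinatewise medians of $\pi$, and let $K_*=\{z:z\le z_*\}$. By Harris's inequality, both $K_*$ and $\{z:z\ge z_*\}$ have probability at least $1/16$. Define a measure, independent of $R$, by

$$\sigma=m\delta\,\pi(\cdot\mid K_*)+\sum_{C:\,r_C>0}16\delta\sqrt{r_C}\;\pi(\cdot\mid K_C).$$

Its total mass $w$ is at most $17m\delta\le1$. The density of $\pi(\cdot\mid K)$ has norm $\pi(K)^{-1/2}$ in $L^2(\pi)$. So the density $\psi$ of $\sigma$ has norm at most $20m\delta$. We claim that

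$$\sigma(E)-wp\ \ge\ \delta\sum_{C\text{ cut}}q_C-2m\delta(\Delta+\delta). \tag{7}$$

The left side is a weighted sum of terms $\pi(E\mid K)-p$. Each term is nonnegative by Harris's inequality. There are two cases.

- Suppose $p\le15/16$. A cut box has $K_C\subseteq E$, so it contributes $16\delta\sqrt{r_C}(1-p)\ge\delta\sqrt{r_C}$. Now (7) follows from (5).
- Suppose $p>15/16$. Then $E$ meets $\{z:z\ge z_*\}$, so $K_*\subseteq E$. The term of $K_*$ contributes $m\delta(1-p)$. Now (7) follows from (6).

*The witness.* Let $\nu'=(1-w)\nu_0+\kappa\sigma$, where $\kappa\sigma$ is the image of $\sigma$ under $\kappa$. Since $\lambda_0(R)\le\nu_0(R)\le p+\Delta$,
$$\nu'(R)\ge\lambda_0(R)-w\Delta+\sigma(E)-wp .$$
Combining this with (4) and (7) gives
$$\lambda(R)\le\nu'(R)+\xi,\qquad\xi=19m\delta(\Delta+\delta).$$
Every nonempty orthant contains the origin. By Lemma 3, the law $\nu=\operatorname{Lift}(\nu',(0,0),\min\{1,\xi\})$ therefore satisfies $\lambda\preceq\nu$.

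To bound $H(\mu,\nu)$, put $\mu'=(1-w)\mu+\kappa\sigma$. The mean of $\psi$ is $w$, so (H1) and (H4) give
$$H(\mu,\mu')\le\|\psi-w\|_{L^2(\pi)}\le\|\psi\|_{L^2(\pi)}\le20m\delta .$$
The laws $\mu'$ and $\nu'$ arise from $\mu$ and $\nu_0$ by the same randomized map, so $H(\mu',\nu')\le\Delta$. Finally, Lemma 3, (H3) and the inequality of arithmetic and geometric means give
$$H(\nu',\nu)\le2\sqrt\xi\le(\Delta+\delta)/D+19mD\delta .$$
The three bounds sum to at most $\Delta'$. ∎

## 6. Task trees: the complete algorithm

Choose $k$ to be the least power of two, at least 2, such that

$$220\,mD^2\sqrt N\,\delta\le\varepsilon . \tag{8}$$

Since $m=(4\log k)^4$ and $\delta=18b^3/k$, we have $k\le(\sqrt N/\varepsilon)L^{O(1)}$. Condition (8) implies $17m\delta\le1$.

> **Algorithm 2: Evaluate$(\tau,\varepsilon)$**
>
> 1. Build the expression of Lemma 1 and traverse it in postorder.
> 2. At a leaf, compute the law of Lemma 4.
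> 3. At a unary node, apply the operation to each support point.
> 4. At a binary node, apply Merge.
> 5. Return the first marginal of the law at the root.

**Theorem 1.** *For every task tree as in Section 2, Algorithm 2 returns a Kolmogorov $\varepsilon$ upper bound $X'$ of $X_\tau$. More precisely, for all $T$,*
$$0\le F_{X'}(T)-F_{X_\tau}(T)\le\min\Bigl\{\varepsilon,\ 2\varepsilon\sqrt{1-F_{X_\tau}(T)}\Bigr\}.$$

*Proof.* By induction, all coordinates computed at a node are at most the sum of the largest durations below it. The same holds for the corners $\kappa(z_C^+)$. So all rectangles lie in $[0,2^b)^2$, and Lemma 8 applies.

Put $\delta_*=40mD\delta$. Consider a node with $n$ leaves below it and at most $h$ binary operations on any downward path. We claim that its computed law is a Hellinger upper bound of its true law with parameter
$$(1+1/D)^h\,(h+1)\sqrt n\,\delta_* .$$
For a leaf this follows from Lemma 4, since $2\ell/k\le\delta_*$. For a unary node it follows from Lemma 2. At a binary node the leaf counts of the children add up to $n$, so
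$$\sqrt{\Delta_1^2+\Delta_2^2}\le(1+1/D)^{h-1}h\sqrt n\,\delta_* ,$$
and Lemma 8 proves the claim.

At the root $h\le D$. The parameter is at most $\mathrm e(D+1)\sqrt N\delta_*\le220mD^2\sqrt N\delta\le\varepsilon$. Apply Lemma 2 to the orthant $R(T,\infty)$. ∎

The second term of the minimum makes the estimate more accurate for deadlines that are rarely missed.

**Theorem 2.** *In the model of Section 2, Algorithm 2 is deterministic, runs in time $(N^{3/2}/\varepsilon)\Gamma$, and uses $O(N)+(\sqrt N/\varepsilon)\Gamma$ words of working memory. In particular, for $b\le(N/\varepsilon)^{o(1)}$ the time is $(N^{3/2}/\varepsilon)^{1+o(1)}$, whatever the depth of the tree and the sizes of the supports.*

*Proof.* Every computed law has $O(mk)$ support points, and step 4 of Merge keeps their masses at $O(L)$ bits. A leaf or a unary node costs $kL^{O(1)}$ time. A call to Merge treats at most $m$ boxes. Each box needs $2b$ applications of Lemma 6 with $n=O(mk)$. So Merge takes time and memory $k\Gamma$.

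The expression has $O(N)$ nodes, which gives the time bound. The traversal stores the expression and $O(D)$ laws, which gives the memory bound. ∎

## 7. Reducing the memory

For a single deadline, no distribution has to be stored at all. We describe each law by a few hash functions, selected in the manner of Nisan [3].

**Theorem 3.** *In the model of Section 2, the approximate deadline problem can be solved deterministically in time $(NL/\varepsilon)^{O(1)}$ with $O(L\log^2N)$ bits of working memory.*

*Proof.* Let $\eta=1/\lceil4N/\varepsilon\rceil$, and let $K$ be the least prime above $4N/\eta^4$. For each node $v$ of the expression we define a pair $Z_v(u)$ depending on a seed $u\in\{0,\dots,K-1\}$. At a leaf, $Z_v(u)=(Q_{X_v}((u+1)/K),0)$. A unary node applies its operation. A binary node with children $v_1,v_2$ and with $j$ binary nodes strictly above it has
$$Z_v(u)=Z_{v_1}(u)\diamond Z_{v_2}(h_j(u)),\qquad h_j(u)=a_ju+c_j\bmod K .$$
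Let $\lambda_v$ be the law of $Z_v(u)$ for uniform $u$, and let $\gamma_v=\lambda_{v_1}\diamond\lambda_{v_2}$. We choose $h_{D-1},\dots,h_0$ in this order. Call $h_j$ *good* if $|\lambda_v(R)-\gamma_v(R)|\le3\eta$ for all orthants and all nodes $v$ that use it.

A good choice exists. Take $a_j,c_j$ uniform and independent, and fix $v$ and $R$. Then $\lambda_v(R)$ is an average of $K$ pairwise independent indicators, and its mean is $\gamma_v(R)$. By Chebyshev's inequality it deviates by more than $\eta$ with probability at most $1/(4K\eta^2)$.

For each marginal of $\gamma_v$, take the thresholds $-1$, $\infty$, $Q(i\eta)-1$ and $Q(i\eta)$, for $1\le i\le1/\eta$. They define at most $16/\eta^2$ orthants. Every orthant lies between two of these whose $\gamma_v$-probabilities differ by at most $2\eta$. So $h_j$ fails to be good with probability at most $4N/(K\eta^4)<1$.

We find a good $h_j$ by trying all $K^2$ candidates. The support of $\lambda_v$ lies in that of $\gamma_v$. It therefore suffices to test the orthants whose thresholds are coordinates of the $K^2$ points $Z_{v_1}(u)\diamond Z_{v_2}(u')$. This takes a constant number of nested loops over seeds, with every $Z$ recomputed when needed.

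By (O), orthant errors add under $\diamond$ and do not grow under the unary operations. Each leaf has error at most $1/K$. So the error at the root is at most $N/K+3N\eta\le\varepsilon$. We output the fraction of seeds whose root pair lies in $R(T,\infty)$.

The hash functions occupy $O(DL)$ bits. An evaluation of $Z_v(u)$ visits $O(N)$ nodes, with a stack of $O(D)$ frames of $O(L)$ bits. The expression itself is not stored. A node is named by its operation, its heavy path and an interval of positions on that path. Its children can be recomputed in polynomial time with $O(\log N)$ bits, because leaf counts and heavy children are found by traversing the input tree with a few counters. ∎

## 8. Complexity results

The running time in Theorem 2 cannot be improved by a polynomial factor, even without parallel nodes.

**Theorem 4.** *Let $N\ge4$ and $0<\varepsilon\le10^{-3}$. Every deterministic algorithm for the approximate deadline problem makes $\Omega(N^{3/2}/\varepsilon)$ probes on some tree with $N$ nodes. The tree can be taken to have one sequence node, supports of size at most $\sqrt N/\varepsilon$, and $b=O(\log(N/\varepsilon))$.*

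*Proof.* Put $n=N-3$, $g=\lceil\sqrt n\rceil$ and $M=\lfloor\sqrt n/(49\varepsilon)\rfloor$. Then $M\ge5g$.

Given bits $a_{i,j}$, let task $i\le n$ have duration $2J_i+a_{i,J_i}$, where $J_i$ is uniform on $\{0,\dots,M-1\}$. The answer to any probe depends on at most one of the bits. Add two tasks, uniform on $\{0,\dots,M-1\}$ and on $\{0,M,\dots,(5g-1)M\}$. Their sum $W$ is uniform on $\{0,\dots,5gM-1\}$. Let $c=n(M-1)$ and $T=c+3gM-1$.

Run the algorithm with all bits equal to zero, and suppose it makes at most $nM/2$ probes. Form a second instance by setting every unprobed bit to one. The algorithm gives the same answer on both instances.

Put $S=2\sum_iJ_i$, and let $Y=\sum_ia_{i,J_i}$ in the second instance. The two makespans are $S+W$ and $S+Y+W$. We have $\mathbb EY\ge n/2$ and $0\le Y\le n\le gM$.

The variable $S$ has mean $c$ and variance at most $nM^2/3$. So the event $G=\{|S-c|<2gM\}$ fails with probability at most $1/12$. The variable $T-W$ is independent of $(S,Y)$ and uniform on the integers of $[c-2gM,\,c+3gM)$. On $G$, this range contains the $Y$ integers $S,\dots,S+Y-1$. The two deadline probabilities therefore differ by

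$$P(S\le T-W<S+Y)\ \ge\ \frac{\mathbb E[Y\mathbf 1_G]}{5gM}\ \ge\ \frac{n/2-n/12}{5gM}\ \ge\ \frac{\sqrt n}{24M}\ >\ 2\varepsilon .$$

One answer cannot be within $\varepsilon$ of both. Hence the algorithm makes more than $nM/2=\Omega(N^{3/2}/\varepsilon)$ probes. ∎

## 9. Discussion

For short integer durations and unrestricted support sizes, Theorems 2 and 4 determine the deterministic complexity of the approximate deadline problem up to a factor $(N/\varepsilon)^{o(1)}$. Several questions remain.

**Small supports.** Theorem 4 needs supports of size about $\sqrt N/\varepsilon$. Theorem 2 also covers two-valued tasks, but we do not claim that it is optimal for them.

**Long or real durations.** The algorithm of [1] only adds and compares durations, so it applies to arbitrary reals at unit cost. Ours uses their bits. For every fixed $c>0$ its time is $(N^{3/2}/\varepsilon)^{1+c}\,b^{O_c(1)}$. We leave open whether the dependence on $b$ can be removed.

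**Implementation.** The logarithmic factors in (8) are large. The results are asymptotic, and we report no experiments.

## 10. Related work

**Deadlines in task trees.** The problem, the one-sided guarantee and the scheme of trimming from the leaves upward come from [1]. Later papers [4, 5, 6] find the best approximation of a single variable with a given support size. They optimize one trimming step, whereas our gain comes from the way the errors of many steps combine and from the cost of each step. We know of no earlier deterministic algorithm for general task trees that is subquadratic in $N$, or that runs in polynomial time and polylogarithmic memory.

**Sums and counting knapsack.** Li and Shi [7] give a deterministic relative-error scheme for sums of independent variables. For counting knapsack solutions, which is the case of $n$ fair two-valued tasks in sequence, the deterministic bound went from $\tilde O(n^3/\varepsilon)$ [8] to $\tilde O(n^{2.5}/\varepsilon^{1.5})$ [9] and recently to $\tilde O(n^{2.4}/\varepsilon^{1.4})$ [10]. With randomization, time almost linear in $n+1/\varepsilon$ is possible [11]. These results do not treat parallel nodes. Their relative guarantee is stronger than ours for very small probabilities, and we do not improve on it.

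**Approximate convolution.** Lemma 5 is a variant of known results. Building a modulus from small primes, one at a time, goes back to Chan and Lewenstein [12]. Fischer, Jin and Xu [13, Theorem 1.9] deterministically approximate the entries of a convolution, with an overhead subpolynomial in the size of the universe. We included a proof to make the dependence on $b$ explicit. The reduction from an inequality to few equations in Lemma 6 follows Vassilevska Williams and Williams [14]. The layout of the points in Lemma 7 is that of a wavelet tree [15].

**Balancing and error accumulation.** Lemma 1 is a standard use of heavy paths [16] and tree contraction [17]. Subadditivity of the squared Hellinger distance is classical, and square-root accumulation is familiar from composition in differential privacy [18]. What we add is Definition 2, together with a fast trimming step for dependent pairs that respects it (Lemmas 7 and 8).

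**Small space and lower bounds.** Theorem 3 adapts Nisan's selection of hash functions [3] from branching programs to expressions with property (O). The adversary in Theorem 4 is modelled on the classical one for deterministic integration of monotone functions; see Novak [19].

## References

1. L. Cohen, S. E. Shimony, G. Weiss. Estimating the probability of meeting a deadline in hierarchical plans. IJCAI 2015; arXiv:1503.01327. Journal version: Estimating the probability of meeting a deadline in schedules and plans, *Artificial Intelligence*, 2019.
2. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.
3. N. Nisan. RL ⊆ SC. *Computational Complexity* 4, 1994.
4. L. Cohen, T. Grinshpoun, G. Weiss. Optimal approximation of random variables for estimating the probability of meeting a plan deadline. AAAI 2018.
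5. L. Cohen, G. Weiss. Efficient optimal approximation of discrete random variables for estimation of probabilities of missing deadlines. AAAI 2019.
6. L. Cohen, T. Grinshpoun, G. Weiss. Efficient one sided Kolmogorov approximation. arXiv:2207.07916.
7. J. Li, T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. arXiv:1303.6071.
8. P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, E. Vigoda. An FPTAS for #Knapsack and related counting problems. FOCS 2011.
9. P. Gawrychowski, L. Markin, O. Weimann. A faster FPTAS for #Knapsack. ICALP 2018.
10. C. Jin, J. Park, B. Saha. Faster deterministic approximation for counting knapsack. arXiv:2610.14595.
11. L. Chen, B. Ma, Y. Mao, G. Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067.
12. T. M. Chan, M. Lewenstein. Clustered integer 3SUM via additive combinatorics. STOC 2015.
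13. N. Fischer, C. Jin, Y. Xu. New applications of 3SUM-counting in fine-grained complexity and pattern matching. arXiv:2410.20764.
14. V. Vassilevska Williams, R. Williams. Finding, minimizing, and counting weighted subgraphs. *SIAM J. Comput.* 42, 2013.
15. R. Grossi, A. Gupta, J. S. Vitter. High-order entropy-compressed text indexes. SODA 2003.
16. D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26, 1983.
17. G. L. Miller, J. H. Reif. Parallel tree contraction and its application. FOCS 1985.
18. C. Dwork, G. N. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
19. E. Novak. Quadrature formulas for monotone functions. *Proc. Amer. Math. Soc.* 115, 1992.
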